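# Privacy for Free over the Conjunction Channel: On the Number of Databases Needed under Collusion and Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider private information retrieval (PIR) of one of $M\ge2$ messages from $N$ replicated databases, any $T$ of which may collude. The answers reach the user through a logical conjunction multiple access channel, followed by an arbitrary discrete memoryless channel of positive capacity. We use the standard single-round model, with perfect privacy, vanishing error probability and unrestricted upload. Privacy is *free* if the PIR capacity equals the capacity without a privacy constraint. Banawan and Ulukus showed that $2^{M-1}$ databases suffice when there is neither noise nor collusion. We determine how far this result extends. Let $q$ be the probability that the conjunction equals one under the capacity-achieving distribution. We show that the minimum number of databases for free privacy is
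$$T^2\,(1-q^{1/T})^{-(M-1)}$$
to within a factor $M^{O(1)}\min\{\log 2T,\,2^M\}$. For fixed $M$, the threshold is therefore $\Theta(T^{M+1})$. For fixed $T$, it grows exponentially in $M$ with base exactly $1/(1-q^{1/T})$, which is $2+\sqrt2$ for colluding pairs and no noise. The converse covers all block codes, linear or not. The achievability proof hides a covering family of queries among decoy queries, whose distribution is shown to exist by linear programming duality.

## 1 Introduction

Private information retrieval (PIR), introduced by Chor et al. [1], allows a user to download one of $M$ messages from $N$ replicated databases without revealing which one. Sun and Jafar determined its capacity over noiseless orthogonal links, first for non-colluding databases [2], and then when any $T$ databases may pool their queries [3]. In both cases the capacity is strictly less than one.

Banawan and Ulukus [4] introduced PIR over a multiple access channel (MAC-PIR), and found that a channel which mixes the answers can remove this loss. Over the binary additive MAC, two databases attain the unconstrained capacity for every $M$. Over the noiseless conjunction MAC, a non-linear scheme attains it with $2^{M-1}$ databases [4, Theorem 4], and the authors asked for the minimum number of databases with this property. Later work has concentrated on the Gaussian MAC. Lattice schemes were given in [5], [6], and Elimelech and Cohen [7] recently proved that privacy is never free over the two-database Gaussian MAC with unit gains. To our knowledge, the sufficient condition in [4] is the only published threshold result for the conjunction MAC.

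That scheme is fragile. Its queries agree on the desired message and run through all negation patterns of the other messages, so two databases with opposite patterns learn the desired index. Over the additive MAC, collusion is easy to repair: the user sends $T+1$ random coefficient vectors whose sum selects the desired message. The conjunction MAC offers no such cancellation, since a zero sent by one database cannot be undone by the others. This raises three questions. Can privacy remain free under collusion? If so, how many databases are needed? How does channel noise affect this number?

In this paper, we answer these questions for every $T$ and every noisy conjunction MAC. We prove lower and upper bounds on the minimum number of databases. They match up to a constant factor for each fixed $M$, and up to a polynomial in $M$ for each fixed $T$. They also show that noise can change the threshold exponentially in either direction, even without collusion.

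The closest work outside PIR is on secret sharing with OR reconstruction, or visual cryptography [8]. Its connection with polynomial approximation, through linear programming duality, was developed by Bogdanov et al. [9]. Applying such a scheme to each message separately uses $\Omega(T^{2M})$ databases for fixed $M$ (Section 5.1), whereas the correct order is $T^{M+1}$. Our converse uses the Chebyshev polynomial argument of [10], [11], and a sampling lemma of the kind known as wringing or pinning [12]–[14]. Our achievability proof uses Minsky–Papert symmetrization [15] and interpolation at squares, as in Špalek's dual polynomial for OR [16]. Its moment-matching problem is a multi-coordinate relative of the surjectivity and image size problems studied in [17].

## 2 System Model

We write $[N]=\{1,\dots,N\}$. Each of $N$ databases stores $M\ge2$ independent messages $W_{1:M}$, each uniform on $\{0,1\}^L$. Under demand $i\in[M]$, the user sends queries $Q^{[i]}=(Q_1^{[i]},\dots,Q_N^{[i]})$ that are independent of the messages. Database $n$ answers with a string $X_n\in\{0,1\}^t$, which is a deterministic function of its query and the messages. At time $\eta\in[t]$, the channel forms
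$$V_\eta=\bigwedge_{n=1}^N X_{n,\eta},\tag{1}$$
and the user observes $Y_\eta\sim P_{V_\eta}$. The noise is memoryless, and $P_0\ne P_1$ are distributions on a finite alphabet. The channel in [4] is $Y_\eta=V_\eta$. The disjunction MAC is equivalent to this model after negating all bits.

The $T$-privacy constraint, for $T\ge1$, is
$$(Q_{\mathcal T}^{[i]},W_{1:M})\sim(Q_{\mathcal T}^{[j]},W_{1:M}),\qquad i,j\in[M],\quad \mathcal T\subseteq[N],\quad|\mathcal T|\le T.\tag{2}$$
The user decodes $W_i$ from $Y=(Y_1,\dots,Y_t)$ and the queries. The capacity $C_{\rm PIR}$ is the supremum of the limiting rates $L/t$ of $T$-private schemes whose error probability vanishes, for every demand, as $L\to\infty$. As in [4], the upload is not counted. Replacing each query by the truth table of the answer it requests preserves privacy and reliability, so we take queries to be such tables. We drop the superscript $[i]$ when the demand is clear.

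Let $C_0>0$ be the capacity of the channel from $V$ to $Y$. Clearly $C_{\rm PIR}\le C_0$. Since $P_0\neq P_1$, the mutual information is strictly concave in $\Pr(V=1)$ and has a unique maximizer $q$. By the theorem of Majani and Rumsey [18], every such binary-input channel has $1/e\le q\le1-1/e$. Without noise, $q=1/2$.

We define
$$N^*(M,T)=\min\{N: C_{\rm PIR}=C_0\}.\tag{3}$$
Additional databases can send all ones, so privacy is free exactly when $N\ge N^*(M,T)$.

Finally, for $s\ge1$, let
$$b_s=\frac1{1-q^{1/s}}.$$
The quantity $s(1-q^{1/s})$ increases with $s$ from $1-q$ to $\ln(1/q)$. Hence,
$$s\le b_s\le es,\qquad\text{and } b_s/s \text{ is decreasing in } s.\tag{4}$$

## 3 Main Results and Discussions

The first result is a lower bound on the number of databases.

**Theorem 1 (Lower bound).** *For every noisy conjunction MAC, $M\ge2$ and $T\ge1$,*
$$N^*(M,T)\ \ge\ \frac qe\max_{s\in[T]}\,(T-s+1)^2\,b_s^{M-1}\ \ge\ \frac{q}{e^2M^2}\,T^2\,b_T^{M-1}.\tag{5}$$

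The proof is given in Section 4. The second result shows that free privacy is possible at every collusion level, with nearly this many databases.

**Theorem 2 (Upper bound).** *There is an absolute constant $c_0$ such that, for every noisy conjunction MAC, $M\ge2$ and $T\ge1$,*
$$N^*(M,T)\ \le\ c_0\,M^{10}\min\{\ln 2T,\,2^M\}\;T^2\,b_T^{M-1}.\tag{6}$$

The proof is given in Section 5. Together with (4), the theorems give the following.

**Corollary 1 (Exact growth of the threshold).** *For every noisy conjunction MAC:*

1. *For fixed $M\ge 2$, $N^*(M,T)=\Theta(T^{M+1})$.*
2. *For fixed $T\ge 1$, $\lim_{M\to\infty}N^*(M,T)^{1/M}=1/(1-q^{1/T})$.*

We make the following remarks.

**Remark 1.** For fixed $M$, a system of $N$ databases can keep privacy free against coalitions of size $\Theta(N^{1/(M+1)})$, and no larger. For two messages this is $\Theta(N^{1/3})$. The additive MAC tolerates coalitions of size $N-1$ for every $M$.

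**Remark 2.** Without noise, the bases for $T=1,2,3$ are $2$, $2+\sqrt2$, and approximately $4.85$. The first is the base of the scheme in [4].

**Remark 3.** The bounds in [4] for orthogonal noisy links depend only on the link capacities. Here, the bounds depend only on the optimal input distribution. Take $T=1$ and a Z-channel with crossover probability $1/2$, whose noisy input has optimal probability $2/5$. If the noisy input is $V=1$, the threshold is $(5/3)^{M+o(M)}$. If it is $V=0$, the threshold is $(5/2)^{M+o(M)}$. The two channels have the same capacity, and the first needs exponentially fewer databases than the noiseless channel.

**Remark 4.** Theorem 2 is an existence result. The query distribution comes from a finite linear program that we prove feasible, and the queries have length exponential in $L$. Privacy is exact. Unlike in the noiseless scheme of [4], the error probability is vanishing rather than zero.

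## 4 Converse Proof

We first reduce block codes to a single-letter object. We then bound the number of databases that this object requires.

A *configuration* is a tuple $\mu=(\mu_1,\dots,\mu_M)$ of distributions on the subsets of $[N]$. One may think of $K_m\sim\mu_m$ as the set of databases that message $m$ permits to send a zero. A configuration is *$i$-valid* if independent sets $K_m\sim\mu_m$ satisfy
$$\Pr(K_i=\emptyset)=q,\qquad \Pr\big(K_i\ne\emptyset,\ K_1\cap\dots\cap K_M=\emptyset\big)=0.\tag{7}$$
The $i$-valid configurations form a compact set. The *view* $\mu|_{\mathcal T}$ is the tuple of the $M$ distributions of $K_m\cap\mathcal T$.

A *design* is a collection of random configurations $\mu^{[1]},\dots,\mu^{[M]}$ such that $\mu^{[i]}$ is almost surely $i$-valid, and the law of $\mu^{[i]}|_{\mathcal T}$ does not depend on $i$ whenever $|\mathcal T|\le T$.

We need a standard sampling lemma (cf. [12]–[14]). Let $\eta_0,\eta_1,\dots$ be independent uniform indices in $[t]$, independent of the scheme. All information measures below are implicitly conditioned on these indices. For a string $Z$ of length $t$, write $Z_*=Z_{\eta_0}$ and $Z(k)=(Z_{\eta_1},\dots,Z_{\eta_k})$.

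**Lemma 1 (Sampling).** *Suppose that $Z$ and $B$ do not depend on the indices, and that $G$ depends on them only through $\eta_1,\dots,\eta_k$. For every $k'>k$, there is an $l$ with $k\le l<k'$ such that*
$$I(Z_*;G\mid Z(l),B)\le\frac{I(Z;G\mid B)}{k'-k}.$$

**Proof:** For $l\ge k$, exchanging $\eta_0$ and $\eta_{l+1}$ shows that the left side equals $I(Z_{\eta_{l+1}};G\mid Z(l),B)$. These terms sum over $l$ to $I(Z(k');G\mid Z(k),B)\le I(Z;G\mid B)$. ∎

The next lemma is the reduction. At rates near $C_0$, the output may still depend on $o(t)$ bits of the undesired messages, and these bits can affect every channel use. We must remove this dependence in a way that a coalition can reproduce from its own queries.

**Lemma 2 (Single-letter reduction).** *If $C_{\rm PIR}=C_0$, then a design exists.*

**Proof:** Constants in this proof may depend on $N$, $M$ and the channel. Fix $\epsilon\in(0,1)$. By Fano's inequality, there is a $T$-private scheme with $t\ge1/\epsilon$ and $I(W_i;Y\mid Q)\ge(C_0-\epsilon)t$ under each demand $i$. Since $I(W_{1:M};Y\mid Q)\le C_0t$, under demand $i$ we have
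$$I(W_{1:M};Y\mid W_i,Q)\le\epsilon t.\tag{8}$$

*Step 1: Constructing the sets.* Fix $n$ and $m$. Under demand $m$, apply Lemma 1 with $Z=X_n$, $G=Y$, $B=(W_m,Q)$, $k=0$ and $k'=\lceil\sqrt\epsilon\,t\rceil$. Use (8), and fix a realization of $\eta_1,\dots,\eta_l$ that is no worse than the average. This gives a deterministic set $J_{n,m}\subseteq[t]$ of size at most $\sqrt\epsilon\,t$ such that, under demand $m$,
$$I(X_{n,*};Y_*\mid X_{n,J_{n,m}},W_m,Q)\le\sqrt\epsilon.\tag{9}$$
Define
$$a_{n,m,\eta}=\Pr(X_{n,\eta}=0\mid X_{n,J_{n,m}},W_m,Q),\qquad K_{m,\eta}=\{n:a_{n,m,\eta}>\epsilon^{1/4}\}.$$
The messages are uniform and independent of the queries. Therefore $a_{n,m,\eta}$ is a function of $(Q_n,W_m,X_{n,J_{n,m}})$, and it is the same function under every demand. By its definition, under every demand,
$$\Pr(X_{n,*}=0,\ n\notin K_{m,*})\le\epsilon^{1/4}.\tag{10}$$

Under demand $m$, let $\nu$ be the probability of $V_*=1$ given the conditioning in (9). Under that conditioning, $Y_*$ has law $\nu P_1+(1-\nu)P_0$. Given also $X_{n,*}=0$, it has law $P_0$. Let $\Delta>0$ be the total variation distance between $P_0$ and $P_1$. Pinsker's inequality and (9) give $2\Delta^2\,\mathbb E[a_{n,m,*}\nu^2]\le\sqrt\epsilon$. Hence, under demand $m$,
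$$\Pr(n\in K_{m,*},\ V_*=1)\le\big(\epsilon^{-1/4}\,\mathbb E[a_{n,m,*}\nu^2]\big)^{1/2}=O(\epsilon^{1/8}).\tag{11}$$
By (10) and (11), the following holds under demand $i$ with probability $1-O(\epsilon^{1/8})$:
$$\big(V_*=1\text{ and }K_{i,*}=\emptyset\big)\quad\text{or}\quad\big(V_*=0\text{ and }\textstyle\bigcap_mK_{m,*}\ne\emptyset\big).\tag{12}$$

For the rest of this proof, $K_m$ denotes the string $(K_{m,\eta})_{\eta\in[t]}$, $K$ denotes all $M$ strings, and $K_{-m}$ denotes all but the $m$th. Let $E$ collect the at most $NM\sqrt\epsilon\,t$ bits $X_{n,J_{n,m}}$. Since $K_m$ is a function of $(Q,W_m,E)$ and the messages are independent,
$$I(K_m;K_{-m}\mid Q)\le I(W_m,E;W_{-m},E\mid Q)\le2H(E\mid Q)\le2NM\sqrt\epsilon\,t.\tag{13}$$

*Step 2: Choosing a sample size.* Fix an integer $\Gamma\ge2$. For each demand, each $m$, and each $\mathcal T\subseteq[N]$ of any size, consider the string $Z=(K_{m,\eta}\cap\mathcal T)_\eta$. The function $\phi_Z(k)=H(Z_*\mid Z(k),Q)$ is non-increasing and lies in $[0,N]$. There are $M^22^N$ such functions. By the pigeonhole principle, one of the values $k=\Gamma^s\lceil\sqrt\epsilon\,t\rceil$, $0\le s<\Gamma$, satisfies
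$$\phi_Z(k)-\phi_Z(\Gamma k)=O(1/\Gamma)$$
for all of them simultaneously. Fix this $k$.

Let $G=(K(k),K_{-m})$. By (13), $I(Z;G\mid Q)\le3NMk$. Lemma 1 gives an $l\in[k,\Gamma k)$ for which
$$H(Z_*\mid G,Q)\ge H(Z_*\mid G,Z(l),Q)\ge\phi_Z(l)-\frac{3NM}{\Gamma-1}\ge\phi_Z(k)-O(1/\Gamma).$$
Since $G$ determines $Z(k)$, this means that
$$I\big(Z_*;K(k),K_{-m}\mid Z(k),Q\big)=O(1/\Gamma).\tag{14}$$

*Step 3: Passing to the limit.* Let $\mathcal F$ consist of $Q$, $K(k)$ and the indices. Under demand $i$, let $\mu_m^{[i]}$ be the conditional law of $K_{m,*}$ given $\mathcal F$. Let $\Gamma\to\infty$ and $\epsilon\to0$ with $\Gamma^\Gamma\sqrt\epsilon\to0$, so that $k/t\to0$. We check the three requirements of a design.

First, (14) with $\mathcal T=[N]$ gives $I(K_{m,*};K_{-m,*}\mid\mathcal F)\to0$ for every $m$. By the chain rule and Pinsker's inequality, the conditional law of $K_*$ approaches the product of the $\mu_m^{[i]}$ in expected total variation. By (12), the second probability in (7) therefore tends to zero in expectation.

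Second, $K(k)$ consists of $NMk$ bits determined by the messages, the queries and the indices. As the channel is memoryless,
$$(C_0-\epsilon)t\le I(W_{1:M};Y\mid Q)\le NMk+t\,I(V_*;Y_*\mid\mathcal F).$$
Uniqueness of the optimal input gives $\Pr(V_*=1\mid\mathcal F)\to q$ in probability. By (12), $\mu_i^{[i]}(\emptyset)\to q$ in probability.

Third, let $|\mathcal T|\le T$. By (14) and Pinsker's inequality, the $m$th component of $\mu^{[i]}|_{\mathcal T}$ approaches, in expected total variation, the conditional law of $Z_*$ given $Z(k)$, $Q$ and the indices. The tuple of these $M$ conditional laws is a fixed function of $Q_{\mathcal T}$, $W_{1:M}$ and the indices. By (2), its law does not depend on $i$.

The space of configurations is compact, so the laws of all the $\mu^{[i]}$ converge weakly along a common subsequence. The limits form a design. ∎

We next condition on the view of a suitable coalition, so that no further database adds much to it.

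**Lemma 3 (Conditioning on a coalition).** *Suppose that a design exists, and let $s\in[T]$. Then there are a set $S\subseteq[N]$ with $|S|\le s-1$, numbers $v_1,\dots,v_M\in(q,1]$, and random $i$-valid configurations $\hat\mu^{[i]}$, $i\in[M]$, with the following properties.*

1. *If $S\subseteq\mathcal T$ and $|\mathcal T|\le T$, the law of $\hat\mu^{[i]}|_{\mathcal T}$ does not depend on $i$.*
2. *For every $i$, almost surely, $\hat\mu_m^{[i]}(K\cap S=\emptyset)=v_m$ for all $m$, and the numbers $\theta_{n,m}=\hat\mu^{[i]}_m(n\in K\mid K\cap S=\emptyset)$ satisfy*
$$\sum_{m=1}^M\theta_{n,m}\le\frac M{b_s},\qquad n\in[N].\tag{15}$$

**Proof:** Let $\Sigma_i$ be the compact support of the law of $\mu^{[i]}$. For $|S|\le T$, the set of views $\{\mu|_S:\mu\in\Sigma_i\}$ is the support of the law of the view, so it does not depend on $i$. Put $v_m(\mu,S)=\mu_m(K\cap S=\emptyset)$, which is a function of the view. It is at least $q$ on $\Sigma_m$, and hence on every $\Sigma_i$.

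Minimize
$$\Phi(\mu,S)=q^{-|S|/s}\prod_{m=1}^Mv_m(\mu,S)^{1/M}$$
over $\mu\in\bigcup_i\Sigma_i$ and $|S|\le T$. We have $\Phi=1$ for $S=\emptyset$, and $\Phi\ge1$ for $|S|\ge s$. Thus some minimizer $(\mu^*,S)$ has $|S|\le s-1$. Let $v_m=v_m(\mu^*,S)$.

Condition each $\mu^{[i]}$ on the event that its view on $S$ is within distance $\xi$ of $\mu^*|_S$. This event has the same positive probability for every $i$, and it is determined by the view on any $\mathcal T\supseteq S$. Let $\hat\mu^{[i]}$ be weak limits along a common sequence $\xi\to0$. They lie in $\Sigma_i$, satisfy the first property, and have view $\mu^*|_S$ on $S$.

For $n\notin S$, minimality gives $\Phi(\hat\mu^{[i]},S\cup\{n\})\ge\Phi(\hat\mu^{[i]},S)$. With the AM–GM inequality, this yields
$$q^{1/s}\le\prod_m(1-\theta_{n,m})^{1/M}\le1-\frac1M\sum_m\theta_{n,m},$$
which is (15). For $n\in S$, all $\theta_{n,m}$ are zero.

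Finally, suppose that $v_m=q$. Since $v_m(\hat\mu^{[i]},S\cup\{n\})\ge q$, we get $\theta_{n,m}=0$ for every $n$. Hence $\hat\mu^{[i]}_m(\emptyset)=q$. For $i\ne m$, this contradicts (7). ∎

We can now prove Theorem 1. Suppose that $C_{\rm PIR}=C_0$, and apply Lemmas 2 and 3. Choose $i\ne j$ with $v_i\ge v_j$.

Fix a realization of $\hat\mu^{[i]}$, and a set $K_j$ in the support of its $j$th component. Draw the other sets $K_m$ independently, each conditioned on missing $S$. With probability $1-q/v_i$, the set $K_i$ is non-empty. In that case, by (7), some $n\in K_j$ belongs to all the other sets. The union bound, (15) and the AM–GM inequality give
$$1-\frac q{v_i}\le\sum_{n\in K_j}\prod_{m\ne j}\theta_{n,m}\le|K_j|\left(\frac M{(M-1)b_s}\right)^{M-1}.$$
Since $(M/(M-1))^{M-1}<e$, under demand $i$ we always have
$$N\ge|K_j|>\gamma,\qquad\text{where}\quad\gamma=\frac1e\Big(1-\frac q{v_i}\Big)b_s^{M-1}>0.\tag{16}$$
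Under demand $j$, in contrast, $K_j$ is empty with probability $q$.

Let $D=T-s+1$, let $\mathrm{Ch}_D$ be the Chebyshev polynomial of degree $D$, and put
$$\psi(x)=1+\mathrm{Ch}_D\!\left(\frac{N+\gamma-2x}{N-\gamma}\right).$$
Then $\psi\ge0$ on $[0,N]$, and $\psi\le2$ on $[\gamma,N]$. Also $\psi(0)\ge2+2D^2\gamma/N$, because $\mathrm{Ch}_D(1+y)\ge1+D^2y$ for $y\ge0$.

The function $\mathbf 1\{K_j\cap S=\emptyset\}\,\psi(|K_j|)$ is a linear combination of the indicators $\mathbf 1\{K_j\cap S=\emptyset,\ A\subseteq K_j\}$ with $|A|\le D$. Since $|S|+D\le T$, its expectation is the same under $\hat\mu^{[i]}$ and $\hat\mu^{[j]}$. The first expectation is at most $2v_j\le2v_i$, and the second is at least $q\psi(0)$. Therefore $q(1+D^2\gamma/N)\le v_i$, and
$$N\ge\frac{qD^2\gamma}{v_i-q}=\frac{q}{e\,v_i}D^2b_s^{M-1}\ge\frac qe\,(T-s+1)^2\,b_s^{M-1}.$$

For the second inequality in (5), take $s=T-\lfloor T/M\rfloor$. Then $D>T/M$, and (4) gives $b_s^{M-1}\ge(1-1/M)^{M-1}b_T^{M-1}\ge b_T^{M-1}/e$. This proves Theorem 1.

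## 5 Achievability Proof

We begin with a small explicit scheme, which illustrates the query structure but uses too many databases. We then give the general scheme.

### 5.1 Motivating Example: $T=2$, Noiseless Channel

Consider two random subsets of $[6]$. The first is empty with probability $1/2$, and is otherwise a uniform three-element set. The second is a uniform singleton with probability $9/10$, and is otherwise all of $[6]$. Under both laws, a given element is included with probability $1/4$, and a given pair with probability $1/10$. Hence the two laws agree on any two elements.

Label $6^M$ databases by the vectors $c\in[6]^M$. At each channel use, the user attaches an independent set $\omega_m(w)$ to each possible value $w$ of each message $m$. It uses the first law for the desired message $i$ and the second law for the others. Database $c$ is told only whether $c_m\in\omega_m(w)$, for each $m$ and $w$. It sends a zero exactly when $c_m\in\omega_m(W_m)$ for all $m$.

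No pair of databases learns anything about $i$. The undesired sets are never empty, so the output is one exactly when $\omega_i(W_i)=\emptyset$. The user therefore receives a uniformly random codeword for $W_i$, and every rate below one is achievable. Thus $N^*(M,2)\le6^M$.

The optimal base is $2+\sqrt2$ rather than $6$. Moreover, for general $T$, two such laws need a ground set of size $\Omega(T^2)$ [9]–[11], so this product construction needs $\Omega(T^{2M})$ databases. To do better, we assign the labels secretly and with random multiplicities.

### 5.2 General Achievable Scheme

Choose $u\in\{1,M\}$, and set
$$h=\lfloor T/M\rfloor,\qquad r=T+3h,\qquad R=r-1+\lceil ub_r\rceil.$$
By (4), $r<R\le(u+1)b_r=O(MT)$ and $b_r^{M-1}\le e^3b_T^{M-1}$. All implied constants in this section are absolute.

**The random set.** A uniform $u$-subset of $[R]$ misses a given $r$-set with probability
$$\prod_{l=0}^{r-1}\Big(1-\frac u{R-l}\Big)\ge(1-1/b_r)^r=q.$$
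Mixing it with the full set $[R]$ gives a permutation-invariant random set $\omega\subseteq[R]$ such that
$$|\omega|\ge u,\qquad\Pr(\omega\cap A=\emptyset)=q\quad\text{whenever }|A|=r.\tag{17}$$

**The covering set.** Let $\mathcal L\subseteq[R]^{M-1}$ meet every product of $M-1$ sets of size $u$. For $u=1$, take $\mathcal L=[R]^{M-1}$, which has size $O(2^Mb_T^{M-1})$. For $u=M$, there are at most $(eR/u)^{u(M-1)}$ products, and a uniform point lies in each with probability $(u/R)^{M-1}$. By random selection and the union bound, we can take
$$|\mathcal L|\le1+(R/u)^{M-1}u(M-1)\ln(eR/u)=O\big(M^2\ln(2T)\,b_T^{M-1}\big).$$
The better of the two choices gives
$$|\mathcal L|=O\big(M^2\min\{\ln2T,2^M\}\,b_T^{M-1}\big).\tag{18}$$

**Types.** Each database is either idle or has a *type* $c\in[R]^M$. Let $\mathbf k=(k_c)$ count the databases of each type, and let $|\mathbf k|=\sum_ck_c$. Given independent copies $\omega_1,\dots,\omega_M$ of $\omega$, let $K_m$ be the set of non-idle databases whose type satisfies $c_m\in\omega_m$. We call $\mathbf k$ *$i$-good* if $|\mathbf k|\le N$ and these sets satisfy (7). Goodness is preserved by permuting $[R]$ separately in each coordinate.

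Write $c_{-i}$ for $c$ with its $i$th coordinate deleted. For an $r$-set $A\subseteq[R]$, let $\mathbf U_{i,A}$ be the indicator vector of the $r|\mathcal L|$ types with $c_i\in A$ and $c_{-i}\in\mathcal L$. We call these the *covering types*. A non-negative integer vector $\mathbf y$ is *$(i,A)$-admissible* if it is supported on types with $c_i\in A$. Then
$$\mathbf U_{i,A}+\mathbf y\ \text{ is $i$-good whenever $\mathbf y$ is $(i,A)$-admissible and }\ r|\mathcal L|+|\mathbf y|\le N.\tag{19}$$
Indeed, if $\omega_i$ misses $A$, which has probability $q$, then $K_i$ is empty. Otherwise, some covering type lies in $\omega_1\times\dots\times\omega_M$.

The databases counted by $\mathbf y$ are decoys, which leave the output unchanged. The next lemma shows that they can hide the demand perfectly.

**Lemma 4 (Moment matching).** *For some $N=O(M^8T^2|\mathcal L|)$, there are distributions $\mathcal D_i$ on $i$-good vectors, $i\in[M]$, such that $\mathbb E_{\mathcal D_i}\,p(\mathbf k)$ does not depend on $i$, for every polynomial $p$ of degree at most $T$.*

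We prove the lemma in Section 5.3. Given it, the scheme for demand $i$ performs the following steps independently at each time $\eta$.

1. *Type assignment:* The user draws $\mathbf k\sim\mathcal D_i$, and assigns types to the databases uniformly at random with these multiplicities.
2. *Codebook construction:* For every $m$ and every $w\in\{0,1\}^L$, the user draws an independent copy $\omega_{m,\eta}(w)$ of $\omega$.
3. *Queries:* A database of type $c$ receives the bits $\mathbf 1\{c_m\in\omega_{m,\eta}(w)\}$ for all $m$ and $w$. An idle database receives all zeros.
4. *Answers:* A database sends $0$ if its $M$ bits indexed by $(m,W_m)$ all equal one. Otherwise it sends $1$.

### 5.3 Proof of the Moment Matching Lemma

Let $\mathcal G=\bigcup_i\{c:c_{-i}\in\mathcal L\}$, so that $R\le|\mathcal G|\le MR|\mathcal L|$. Set
$$z=5M,\qquad\rho=\frac{MR}T,\qquad\Lambda=\left\lceil\frac{54\rho zM^2|\mathcal G|}T\right\rceil,\qquad\beta=\lceil4T\Lambda\ln(ez)\rceil,$$
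$$N=r|\mathcal L|+\beta(T+2h).\tag{20}$$
Then $\rho=O(M^2)$, $\Lambda=O(M^7|\mathcal L|)$, and $N=O(M^8T^2|\mathcal L|)$. Define the *cost* of a non-negative integer vector by $\|\mathbf y\|=\sum_c\lceil y_c/\beta\rceil$. The cost is subadditive, and $|\mathbf y|\le\beta\|\mathbf y\|$.

**Step 1: Duality.** Suppose that the distributions do not exist. For each $i$, take the convex hull of the vectors of all monomials of degree at most $T$, evaluated at the $i$-good vectors. The product of these $M$ compact convex sets misses the diagonal subspace. Hence some linear functional vanishes on that subspace and is positive on the product.

This gives polynomials $p_1,\dots,p_M$ of degree at most $T$ whose sum is zero, and whose minima over the respective good vectors have a positive sum. After adding constants that sum to zero, we obtain
$$\sum_{i=1}^Mp_i=0,\qquad p_i(\mathbf k)>0\quad\text{for every $i$-good }\mathbf k.\tag{21}$$
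By averaging, we may assume that each $p_i$ is invariant under separate permutations of $[R]$ in the $M$ coordinates. We will construct a linear functional $\tau$ with $\sum_i\tau(p_i)>0$, which contradicts (21).

**Step 2: An extremal decoy vector.** Let
$$\Omega=\max\ z^{-\|\mathbf y\|}\,|p_i(\mathbf U_{i,A}+\mathbf y)|,\tag{22}$$
where the maximum is over all $i$, all $r$-sets $A$, and all $(i,A)$-admissible $\mathbf y$ of any size. The maximum is attained, because the exponential factor dominates the polynomial. It is positive by (19) and (21). Let $(i^*,A^*,\mathbf y^*)$ attain it. We claim that
$$\|\mathbf y^*\|\le T+h.\tag{23}$$

Write $\mathbf y^*$ as a sum of $n=\|\mathbf y^*\|$ vectors of cost one. Let $g(s)$ be the average of $p_{i^*}(\mathbf U_{i^*,A^*}+\mathbf y)$ over all sums $\mathbf y$ of $s$ of these vectors. By symmetrization [15], $g$ agrees on $\{0,\dots,n\}$ with a polynomial of degree at most $T$. By (22), $|g(s)|\le\Omega z^s$, with equality at $s=n$.

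Suppose that $x=n-T>T/M$. In Lagrange interpolation of $g(n)$ from the nodes $0,\dots,T$, the coefficient of $g(s)$ has absolute value $\binom nT\binom Ts\frac{n-T}{n-s}$. Hence $z^n\le\binom nT(1+z)^T$. It follows that
$$z^x\le\binom nx e^{T/z}\le\big(e^{6/5}(M+1)\big)^x<(5M)^x,$$
where the last step uses $M\ge2$. This contradiction proves (23).

**Step 3: A common functional.** Let $x_j=1+\Lambda j^2$ for $0\le j\le T$. Every univariate polynomial $f$ of degree at most $T$ satisfies
$$f(0)=\sum_{j=0}^T\ell_jf(x_j),\qquad\ell_j=\prod_{l\ne j}\frac{x_l}{x_l-x_j}.\tag{24}$$
Since $\Lambda\ge3$, we have $\ell_0=\prod_{l=1}^T\big(1+\frac1{\Lambda l^2}\big)\in[1,2]$. For $j\ge1$, the identity $\prod_{l\ne j}|l^2-j^2|=(T-j)!\,(T+j)!/2$ gives
$$|\ell_j|=\frac{2\ell_0}{x_j}\prod_{l=1}^j\Big(1-\frac{2l-1}{T+l}\Big)\le\frac4{\Lambda j^2}\,e^{-j^2/(2T)}.\tag{25}$$

Let $\mathbf e_c$ be the unit vector of type $c$, and define
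$$\tau(p)=\ell_0^{-r|\mathcal L|}\sum_{\substack{S\subseteq\mathcal G\\|S|\le h}}\ \sum_{\mathbf j\in[T]^S}\Big(\prod_{c\in S}2|\ell_{j_c}|\Big)\,p\Big(\mathbf y^*+\sum_{c\in S}x_{j_c}\mathbf e_c\Big).\tag{26}$$
The same functional will be used for all demands. We now rewrite it, for each $i$, in terms of vectors of the form $\mathbf U_{i,A}+\mathbf y$.

Fix $i$. Let $F=\{c_i:y^*_c>0\}$, so that $|F|\le T+h$ by (23). Let $A$ be a uniform $r$-set containing $F$. For $S$ as in (26), put $d(S)=|\{c_i:c\in S\}\setminus F|$. The probability that $A$ contains $\{c_i:c\in S\}$ is $1/\Psi(d(S))$, where
$$\Psi(d)=\prod_{l=0}^{d-1}\frac{R-|F|-l}{r-|F|-l}\le\rho^d,\qquad0\le d\le h.\tag{27}$$
The inequality holds because each denominator is at least $h+1>T/M$.

Multiply the terms of (26) belonging to $S$ by
$$1=\mathbb E_A\big[\Psi(d(S))\,\mathbf 1\{c_i\in A\text{ for all }c\in S\}\big].$$
Then apply (24) to the increment in the coordinate of every covering type outside $S$. Collecting terms, we obtain
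$$\tau(p)=\mathbb E_A\sum_{\mathbf j}w(\mathbf j)\;p\big(\mathbf U_{i,A}+\mathbf y^*+\mathbf y(\mathbf j)\big).\tag{28}$$
Here $\mathbf j$ assigns a value in $\{0,\dots,T\}$ to every $c\in\mathcal G$ with $c_i\in A$, and $J$ denotes its support. The vector $\mathbf y(\mathbf j)$ has entry $x_{j_c}-\mathbf U_{i,A}(c)\ge1$ at each $c\in J$, and is zero elsewhere. The weight is
$$w(\mathbf j)=\sum_{\substack{S\subseteq J\\|S|\le h}}\Psi(d(S))\prod_{c\in S}\alpha_c\prod_{c\in J\setminus S}\sigma_c,\tag{29}$$
where
$$(\alpha_c,\sigma_c)=\begin{cases}\big(2|\ell_{j_c}|/\ell_0,\ \ell_{j_c}/\ell_0\big),&c\text{ is a covering type},\\ \big(2|\ell_{j_c}|,\ 0\big),&\text{otherwise}.\end{cases}$$
In both cases $2|\sigma_c|\le\alpha_c\le2|\ell_{j_c}|$. Also $w(\mathbf 0)=1$, and $\mathbf y^*+\mathbf y(\mathbf j)$ is $(i,A)$-admissible.

**Step 4: Terms of small cost are non-negative.** Suppose that $\|\mathbf y(\mathbf j)\|\le h$. Then $|J|\le h$, so (29) runs over all subsets of $J$.

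Let $\zeta\ge1$ be the reciprocal of a $\mathrm{Beta}(r-|F|+1,\,R-r)$ random variable. The beta integral gives $\mathbb E\,\zeta^d=\Psi(d)$ for $d\le h$. Partition $J$ into the non-empty classes $J_a=\{c\in J:c_i=a\}$. Then (29) factorizes over the classes:
$$w(\mathbf j)=\mathbb E_\zeta\left[\prod_{a\in F}\ \prod_{c\in J_a}(\alpha_c+\sigma_c)\ \cdot\ \prod_{a\notin F}\Big(\zeta\prod_{c\in J_a}(\alpha_c+\sigma_c)-(\zeta-1)\prod_{c\in J_a}\sigma_c\Big)\right].$$
Every factor is non-negative, because $\alpha_c+\sigma_c\ge|\sigma_c|$ and $\zeta\ge1$. Thus $w(\mathbf j)\ge0$.

By (19), (20) and (23), the argument of $p$ in the corresponding term of (28) is $i$-good. Hence, for $p=p_i$, all these terms are non-negative.

For $i=i^*$, the term $\mathbf j=\mathbf 0$ equals $\Omega z^{\|\mathbf y^*\|}$ for every $A$. Indeed, some permutation of coordinate $i^*$ fixes $F$ pointwise and maps $A^*$ to $A$. It fixes $\mathbf y^*$, maps $\mathbf U_{i^*,A^*}$ to $\mathbf U_{i^*,A}$, and leaves $p_{i^*}$ invariant.

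**Step 5: The remaining terms are small.** By (27) and (29), $|w(\mathbf j)|\le\prod_{c\in J}3\rho|\ell_{j_c}|$. Since $x_j\le2\Lambda j^2$, the choice of $\beta$ gives $(ez)^{\lceil x_j/\beta\rceil}\le ez\,e^{j^2/(2T)}$. With (25), this yields
$$\kappa:=3\rho\sum_{j=1}^T|\ell_j|\,(ez)^{\lceil x_j/\beta\rceil}\le\frac{12e\rho z}\Lambda\cdot\frac{\pi^2}6\le\frac T{M^2|\mathcal G|}.$$
In particular, $\kappa|\mathcal G|\le(h+1)/M$. Therefore,
$$\begin{aligned}\sum_{\|\mathbf y(\mathbf j)\|>h}|w(\mathbf j)|\,z^{\|\mathbf y(\mathbf j)\|}&\le e^{-(h+1)}\sum_{\mathbf j\ne\mathbf 0}|w(\mathbf j)|\,(ez)^{\|\mathbf y(\mathbf j)\|}\\&\le e^{-(h+1)}\big((1+\kappa)^{|\mathcal G|}-1\big)\\&\le e^{-(h+1)}\big(e^{(h+1)/M}-1\big)<\frac1M,\end{aligned}\tag{30}$$
where the last step uses $e^{y/M}-1\le(e^y-1)/M$ for $y\ge0$.

By (22), (30) and subadditivity of the cost, the terms of $\tau(p_i)$ with $\|\mathbf y(\mathbf j)\|>h$ have total absolute value less than $\Omega z^{\|\mathbf y^*\|}/M$. Combining this with Step 4 and summing over $i$, we get
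$$\sum_{i=1}^M\tau(p_i)>\Omega z^{\|\mathbf y^*\|}-M\cdot\frac{\Omega z^{\|\mathbf y^*\|}}M=0.$$
This contradicts (21) and proves Lemma 4. ∎

### 5.4 Privacy, Reliability, and Number of Databases

**Privacy:** Fix at most $T$ databases, and specify for each one a type or the idle state. Given $\mathbf k$, the probability of this assignment is a constant times a product of falling factorials in the $k_c$ and in $N-|\mathbf k|$. This is a polynomial of degree at most $T$. By Lemma 4, its expectation does not depend on the demand. The sets $\omega_{m,\eta}(w)$ are independent of the types and have the same law under every demand. Different times are generated independently. Hence (2) holds exactly.

**Reliability:** Let $K_{m,\eta}(w)$ be the set of databases whose query bit for $(m,w)$ at time $\eta$ equals one. Then $V_\eta=0$ exactly when $\bigcap_mK_{m,\eta}(W_m)$ is non-empty. Since $\mathbf k$ is $i$-good, almost surely
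$$V_\eta=\mathbf 1\{K_{i,\eta}(W_i)=\emptyset\}.$$
The bits $\mathbf 1\{K_{i,\eta}(w)=\emptyset\}$, over all $w$ and $\eta$, are independent Bernoulli$(q)$ variables, and the user knows them from the queries. Thus $(V_1,\dots,V_t)$ is the codeword of $W_i$ in a random codebook drawn from the capacity-achieving distribution. By Shannon's random coding theorem, every rate below $C_0$ is achievable. Hence $C_{\rm PIR}=C_0$.

**Number of databases:** Substituting (18) into $N=O(M^8T^2|\mathcal L|)$ gives (6). This proves Theorem 2.

## 6 Conclusion

We studied how far the free privacy of the conjunction MAC extends beyond the noiseless, non-colluding setting of [4]. In the single-round model with vanishing error and unrestricted upload, it survives every collusion level and every discrete memoryless noise of positive capacity, given enough databases. The required number is $\Theta(T^{M+1})$ for fixed $M$, and $(1-q^{1/T})^{-M+o(M)}$ for fixed $T$. When both parameters grow, our bounds differ by a factor $M^{O(1)}\min\{\log 2T,2^M\}$. We have not determined the exact threshold in general or the capacity below it. We also do not know whether the same number of databases suffices with short, explicit queries.

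## References

[1] B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan. Private information retrieval. *Journal of the ACM*, 45(6), 1998.

[2] H. Sun and S. A. Jafar. The capacity of private information retrieval. *IEEE Trans. Inf. Theory*, 63(7):4075–4088, 2017.

[3] H. Sun and S. A. Jafar. The capacity of robust private information retrieval with colluding databases. *IEEE Trans. Inf. Theory*, 64(4), 2018. arXiv:1605.00635.

[4] K. Banawan and S. Ulukus. Noisy private information retrieval: On separability of channel coding and information retrieval. *IEEE Trans. Inf. Theory*, 65(12):8232–8249, 2019. arXiv:1807.05997.

[5] O. Shmuel and A. Cohen. Private information retrieval over Gaussian MAC. *IEEE Trans. Inf. Theory*, 67(8):5404–5419, 2021.

[6] O. Elimelech and A. Cohen. On PIR and SPIR over Gaussian MAC. *IEEE Trans. Commun.*, 73(12):14124–14136, 2025.

[7] O. Elimelech and A. Cohen. The price of privacy over Gaussian multiple-access channels. arXiv:2612.33000, 2026.

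[8] M. Naor and A. Shamir. Visual cryptography. In *EUROCRYPT*, 1994.

[9] A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. In *CRYPTO*, 2016.

[10] N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 10(4), 1990.

[11] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4(4), 1994.

[12] R. Ahlswede. An elementary proof of the strong converse theorem for the multiple-access channel. *J. Combinatorics, Information and System Sciences*, 7(3), 1982.

[13] A. Montanari. Estimating random variables from random sparse observations. *European Trans. Telecommunications*, 19(4), 2008.

[14] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

[15] M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

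[16] R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.

[17] M. Bun, R. Kothari, and J. Thaler. The polynomial method strikes back: Tight quantum query bounds via dual polynomials. In *STOC*, 2018. arXiv:1710.09079.

[18] E. E. Majani and H. Rumsey. Two results on binary-input discrete memoryless channels. In *IEEE ISIT*, 1991.
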